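\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.2cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{{\rm(\roman{enumi})}}
\newcommand{\HH}{\mathcal H}
\newcommand{\KK}{\mathcal K}
\newcommand{\NN}{\mathbb N}
\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert#1\rVert}
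\newcommand{\innp}[1]{\langle#1\rangle}

\begin{document}

\title{On the Stability of Krasnosel'ski\u{\i}-Mann Iterations\\ under Arbitrarily Dependent Sub-Gaussian Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Summable errors do not affect the convergence of iterations of nonexpansive operators. We find a substitute for summability when the errors are random and may depend on each other in any way. In a separable Hilbert space, weak (resp.\ strong) convergence of all translated exact iterations passes almost surely to the inexact iteration whenever the errors are jointly sub-Gaussian with respect to a block diagonal operator of finite trace. No independence, martingale or mixing hypothesis is used. In infinite dimension the statement fails for every faster growth of moments. Next, for Gaussian, and more generally strictly sub-Gaussian, errors in infinite dimension, and for any relaxation parameters in $]0,1]$, we characterize the errors that all convergent non-stationary Krasnosel'ski\u{\i}-Mann iterations tolerate. Applications include generalized proximal point algorithms and the exact threshold for power step sizes under fractional Gaussian noise.
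\end{abstract}

{\small
\noindent{\bfseries 2020 Mathematics Subject Classification:} Primary 47J26, 47H09, 65J15; Secondary 47H05, 60E15, 62L20.

\noindent{\bfseries Keywords:} Krasnosel'ski\u{\i}-Mann iterations, stability, dependent errors, sub-Gaussian vectors, monotone operators, generalized proximal point algorithms, almost sure convergence
}

\section{Introduction}

In all that follows,
\[
\text{$\HH$ is a separable real Hilbert space.}
\]
Fix $(\lambda_k)_{k\in\NN}$ in $]0,1]$. Given nonexpansive operators $T_k:\HH\to\HH$, put $G_k:=(1-\lambda_k)\Id+\lambda_kT_k$. We study the \emph{inexact non-stationary Krasnosel'ski\u{\i}-Mann iterations}
\begin{equation}\label{eq:KM}
(\forall k\in\NN)\quad x_{k+1}=G_kx_k+e_k.
\end{equation}
The parameters and the operators are deterministic, while the errors $e_k$ are random vectors. The choice $\lambda_k\equiv1$ covers arbitrary sequences of nonexpansive operators.

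\begin{definition}
We call $(T_k)_{k\in\NN}$ a \emph{weakly} (resp.\ \emph{strongly}) \emph{convergent scheme} if, for every $i\in\NN$ and $\xi_0\in\HH$, the \emph{translated basic method} $\xi_{k+1}=G_{k+i}\xi_k$ converges weakly (resp.\ strongly). The errors $(e_k)_{k\in\NN}$ are \emph{weakly} (resp.\ \emph{strongly}) \emph{tolerated} if, for every such scheme and every $x_0\in\HH$, the sequence \eqref{eq:KM} converges weakly (resp.\ strongly) almost surely.
\end{definition}

By a lemma of Br\'ezis and Lions \cite[Remark~14]{BL} and Lemaire \cite{Lem}, errors with $\sum_k\norm{e_k}<\infty$ are tolerated; see also \cite{AP}. Ouyang \cite{Ouy} built on this lemma a stability theory for Krasnosel'ski\u{\i}-Mann iterations and generalized proximal point algorithms. Its attraction is that a theorem about an exact method yields one about the inexact method, whatever the original proof was.

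Summability ignores cancellation, and so it is far too demanding for random errors. Stochastic fixed point iterations are usually analysed with a filtration, assuming summable conditional error sizes \cite{CP} or unbiased noise \cite{BrCo,CCP}; see \cite{CM} for a stochastic form of the Br\'ezis--Lions proximal point theorem. Correlated noise has been studied for dynamics with a stable equilibrium \cite{AB} and for gradient descent on smooth functions \cite{Kol}. For general nonexpansive operators the difficulty is that $x_k$ carries information about future errors, and a nonlinear operator might use it to align the iterates with those errors.

\emph{Our aim is to decide which random errors are tolerated when nothing is assumed about how they depend on each other.} The answer is expressed through the norm $\norm{\chi}_{\psi_2}:=\inf\{t>0:\E\exp(\chi^2/t^2)\le2\}$.

\begin{definition}\label{def:dom}
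\begin{enumerate}
\item A random sequence $(a_k)_{k\in\NN}$ in $\HH$ is \emph{dominated} if there are positive operators $D_k$ with $\sum_k\tr D_k<\infty$ such that, for every finitely supported $(u_k)_{k\in\NN}$ in $\HH$,
\begin{equation}\label{eq:dom}
\Big\lVert\sum_k\innp{a_k,u_k}\Big\rVert_{\psi_2}^2\le\sum_k\innp{D_ku_k,u_k}.
\end{equation}
\item The errors are \emph{admissible} if they can be written as
\begin{equation}\label{eq:adm}
e_k=a_k+b_{k+1}-b_k,\quad\text{with $(a_k)_{k\in\NN}$ dominated and }\sum_k\frac{\lambda_k}{1-\lambda_k}\norm{b_k}^2<\infty\text{ a.s.}
\end{equation}
When $\lambda_k=1$, we require $b_k=0$ and count the $k$-th term as $0$.
\item The errors are \emph{strictly sub-Gaussian} if they are square integrable and, for some constant $K$, $\norm{\chi}_{\psi_2}\le K\norm{\chi}_{L^2}$ for every finite sum $\chi=\sum_k\innp{e_k,u_k}$.
\end{enumerate}
\end{definition}

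Jointly Gaussian errors, with any means and covariances, are strictly sub-Gaussian. So are square integrable linear processes driven by i.i.d.\ centred sub-Gaussian scalars. Our main results are the following.

\begin{itemize}
\item[\textbf{R1:}] Dominated errors are weakly and strongly tolerated, whatever their law. More generally, admissible errors whose series $\sum_ke_k$ converges weakly (resp.\ strongly) a.s.\ are weakly (resp.\ strongly) tolerated (Theorem~\ref{th:suff}). In infinite dimension and for $\lambda_k\equiv1$, the moment growth $\sqrt p$ implicit in \eqref{eq:dom} cannot be replaced by any faster one (Proposition~\ref{pr:sharp}).
\item[\textbf{R2:}] If $\dim\HH=\infty$ and the errors are strictly sub-Gaussian, the sufficient condition in R1 is also necessary (Theorem~\ref{th:iff}). If $\dim\HH<\infty$ and $\lambda_k\equiv1$, such errors are tolerated exactly when $\sum_ke_k$ converges unconditionally in $L^2$ (Corollary~\ref{co:fd}).
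\item[\textbf{R3:}] The classic Krasnosel'ski\u{\i}-Mann iterations and generalized proximal point algorithms retain their weak convergence under these errors (Corollary~\ref{co:app}). For steps $(k+2)^{-q}$ with $0<q\le1$ and fractional Gaussian noise of Hurst index $\beta$, the condition $q>\max\{\beta,1/(3-2\beta)\}$ suffices for every nonexpansive operator with a fixed point. It is necessary for this conclusion when some direction is free of noise (Theorem~\ref{th:fgn}).
\end{itemize}

Section~\ref{se:aux} prepares the tools. Section~\ref{se:suff} proves R1 by attaching to \eqref{eq:KM} a monotone operator on the space of error sequences whose divergence does not depend on the scheme. Section~\ref{se:nec} proves R2, Section~\ref{se:app} contains the applications, and Section~\ref{se:end} lists what remains open.

As for notation, $C$ is a universal constant that may change from line to line. Positive operators are self-adjoint, $\preceq$ is their usual order, and $(v\otimes v)u:=\innp{u,v}v$. Other terminology follows \cite{BC}.

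\section{Auxiliary Results}\label{se:aux}

\subsection{Averaged operators}

The next inequality explains the weights in \eqref{eq:adm}.

\begin{lemma}\label{le:av}
Let $T$ be nonexpansive, let $\lambda\in\,]0,1[$, and let $G:=(1-\lambda)\Id+\lambda T$. Then, for all $z,b,y$ in $\HH$,
\[
\norm{G(z+b)-b-Gy}^2\le\norm{z-y}^2+\tfrac{\lambda}{1-\lambda}\norm b^2 .
\]
\end{lemma}

\begin{proof}
Put $x:=z+b$ and $\rho:=(Gx-x)-(Gy-y)$. By \cite[Proposition~4.35]{BC}, $\norm{x-y+\rho}^2\le\norm{x-y}^2-\frac{1-\lambda}\lambda\norm\rho^2$. Hence
\[
\norm{z-y+\rho}^2-\norm{z-y}^2\le-\tfrac{1-\lambda}\lambda\norm\rho^2-2\innp{b,\rho}\le\tfrac\lambda{1-\lambda}\norm b^2.\qedhere
\]
\end{proof}

\subsection{Sub-Gaussian sequences}

Recall that $\norm\chi_{L^2}\le\norm\chi_{\psi_2}$, and that $\norm\chi_{\psi_2}$ is equivalent to $\sup_{p\ge1}\norm\chi_{L^p}/\sqrt p$. In particular, \eqref{eq:dom} gives $\E\norm{a_k}^2\le\tr D_k$.

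\begin{example}\label{ex:dom}
\begin{enumerate}
\item A deterministic sequence is dominated if and only if $\sum_k\norm{a_k}<\infty$. For one direction take $u_k=a_k/\norm{a_k}$. For the other take $D_k=C(\sum_j\norm{a_j})\,a_k\otimes a_k/\norm{a_k}$ and use the Cauchy--Schwarz inequality. Zero terms are omitted.
\item Let $(\zeta_k)$ be centred and jointly Gaussian with
\begin{equation}\label{eq:cov}
\E\innp{\zeta_j,u}\innp{\zeta_k,v}=r(j-k)\innp{\Sigma u,v},\qquad\tr\Sigma<\infty.
\end{equation}
If $r$ has a bounded spectral density and $\sum_k\eta_k^2<\infty$, then $(\eta_k\zeta_k)$ is dominated, with $D_k$ a fixed multiple of $\eta_k^2\Sigma$.
\item Let $\Theta$ be uniform on $[0,2\pi]$, let $v\in\HH$, and let $\sum_k\eta_k^2<\infty$. By Zygmund's inequality for lacunary series, $(\eta_k\cos(2^k\Theta)v)$ is dominated. If $\eta_0v\neq0$, the first error determines all the others.
\end{enumerate}
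\end{example}

The first fact below is Dudley's bound for the pseudometric $(\sum_{i\le k<j}q_k)^{1/2}$ on $\{0,\dots,n\}$. The second is Talagrand's comparison theorem \cite{Tal}, applied to a vector with independent blocks.

\begin{fact}{\rm\cite[Theorem~8.1.6]{Ver}}\label{fa:dud}
Let $\chi_k$ be real random variables and let $q_k\ge0$. If $\norm{\sum_{i\le k<j}\chi_k}_{\psi_2}^2\le\sum_{i\le k<j}q_k$ for all $0\le i<j\le n$, then $\big\lVert\max_{j\le n}|\sum_{k<j}\chi_k|\big\rVert_{\psi_2}^2\le C\sum_{k<n}q_k$.
\end{fact}

\begin{fact}{\rm\cite[Proposition~2.6.1 and Section~8.6]{Ver}}\label{fa:tal}
There is a universal $L>0$ with the following property. Let $X_1,\dots,X_N$ be independent centred random vectors in $\RR^d$ with $\norm{\innp{X_l,v}}_{\psi_2}\le\norm v$ for all $v$. Let $\gamma_1,\dots,\gamma_N$ be independent standard Gaussian vectors. Then, for every nonempty finite $S\subseteq(\RR^d)^N$,
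\[
\E\max_{v\in S}\sum_l\innp{v_l,X_l}\le L\,\E\max_{v\in S}\sum_l\innp{v_l,\gamma_l}.
\]
\end{fact}

\subsection{Monotone maps of sub-Gaussian vectors}

We need a Stein kernel that is both symmetric and bounded. Fathi constructed one from moment maps.

\begin{fact}{\rm\cite[Theorem~2.3 and Corollary~2.4]{Fat}}\label{fa:stein}
Let $V:\RR^d\to\RR$ be smooth with $\nabla^2V\succeq\kappa^{-2}\Id$. Let $\mu$ be the probability measure with density proportional to $e^{-V}$ on a Euclidean ball, and let $m$ be its barycentre. There is a field $\tau$ of symmetric matrices with $0\preceq\tau\preceq\kappa^2\Id$ such that
\[
\int\innp{U(y),y-m}\,d\mu(y)=\int\tr(\tau\nabla U)\,d\mu
\]
for every smooth $U:\RR^d\to\RR^d$.
\end{fact}

The first step of the next proof is the tensorization argument of J.~Liu, as used by van Handel \cite{vH}. The idea in the second step, a martingale coupling with uniformly log-concave conditional laws, comes from the work of Hua, Song and Tudose \cite{HST} on Talagrand's convexity problem. We give both steps in full.

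\begin{proposition}\label{pr:coup}
Set $\kappa:=2L$. Let $X$ be a centred random vector in $\RR^d$ with finitely many values, defined on $(\Omega,\mathcal F,\PP)$, such that $\norm{\innp{X,v}}_{\psi_2}\le\norm v$ for all $v$. On an extension of $\Omega$ there is $g\sim N(0,\kappa^2\Id)$ with $\E[g\mid\mathcal F]=X$ such that
\[
\E\innp{U(g),g}\le\kappa^2\Delta\quad\text{and}\quad\E\innp{U(g),g-X}\le\kappa^2\Delta
\]
for every Lipschitz monotone $U:\RR^d\to\RR^d$ with $\operatorname{div}U\le\Delta$ almost everywhere.
\end{proposition}

\begin{proof}
Let $X$ take the value $x^i$ with probability $p_i>0$, and let $\gamma$ be a standard Gaussian vector.

\emph{Step 1.} We claim that, for vectors $v_i$ and real numbers $\alpha_i$ with $\sum_ip_i\alpha_i=0$,
\begin{equation}\label{eq:cx}
\sum_ip_i\innp{v_i,x^i}\le\E\max_i\big(\alpha_i+L\innp{v_i,\gamma}\big).
\end{equation}
Let $\eta>0$, let $I_1,\dots,I_N$ be independent with law $(p_i)$, and let $S$ be the set of index sequences $(i_1,\dots,i_N)$ with $\sum_l\alpha_{i_l}\ge-N\eta$. Then $S\ne\varnothing$, and $(I_l)\in S$ with probability tending to $1$ as $N\to\infty$. The numbers $\innp{v_i,x^j}$ are bounded, so Fact~\ref{fa:tal} gives
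\begin{align*}
\sum_ip_i\innp{v_i,x^i}&\le o(1)+\frac1N\E\max_S\sum_l\innp{v_{i_l},x^{I_l}}
\le o(1)+\frac LN\E\max_S\sum_l\innp{v_{i_l},\gamma_l}\\
&\le o(1)+\eta+\E\max_i\big(\alpha_i+L\innp{v_i,\gamma}\big).
\end{align*}
This proves \eqref{eq:cx}.

\emph{Step 2.} Consider the smooth convex function
\[
\Psi(\alpha,v):=\E\log\sum_i\exp\big(\alpha_i+\innp{v_i,\kappa\gamma}\big)-\sum_ip_i\big(\alpha_i+\innp{v_i,x^i}\big).
\]
As $X$ is centred, $\Psi$ is unchanged when the same pair is added to every $(\alpha_i,v_i)$. It therefore suffices to minimize $\Psi$ on the subspace where $\sum_ip_i(\alpha_i,v_i)=0$. There, \eqref{eq:cx} applied to $(\alpha/2,v)$ gives
\[
\Psi(\alpha,v)\ge\tfrac12\E\max_i\big(\alpha_i+\innp{v_i,\kappa\gamma}\big).
\]
The right side is continuous and positively homogeneous. It is positive away from the origin of the subspace, because the affine functions involved have weighted mean zero and do not all vanish. Hence $\Psi$ has a minimizer $(\alpha,v)$. Put
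\[
\pi_i(y):=\frac{\exp(\alpha_i+\innp{v_i,y})}{\sum_j\exp(\alpha_j+\innp{v_j,y})}.
\]
The optimality conditions read $\E\pi_i(\kappa\gamma)=p_i$ and $\E[\kappa\gamma\,\pi_i(\kappa\gamma)]=p_ix^i$. Let $\mu_i$ have density $\pi_i/p_i$ with respect to $N(0,\kappa^2\Id)$. Conditionally on $\mathcal F$, draw $g$ from $\mu_i$ on the event $\{X=x^i\}$. Then $g\sim N(0,\kappa^2\Id)$ and $\E[g\mid\mathcal F]=X$.

\emph{Step 3.} Mollification preserves monotonicity and the bound on the divergence, and it approximates $U$ uniformly. So we may assume that $U$ is smooth. Gaussian integration by parts gives the first inequality.

Since $-\log\pi_i$ is smooth and convex, Fact~\ref{fa:stein} applies to the normalized restriction of $\mu_i$ to any ball. The symmetric part of $\nabla U$ is positive semidefinite, so $\tr(\tau\nabla U)\le\kappa^2\Delta$. Letting the radius tend to infinity, we get $\int\innp{U(y),y-x^i}\,d\mu_i(y)\le\kappa^2\Delta$. Averaging over $i$ gives the second inequality.
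\end{proof}

\section{Convergence of the Approximate Method}\label{se:suff}

The main estimate controls the cross terms between iterates and errors, which for martingale differences would have mean zero. No variable below has to be adapted. In particular,, $z_0$ may depend on all the errors.

\begin{proposition}\label{pr:main}
Let $G_k$ be nonexpansive with $G_k0=0$. Let $(a_k)$ satisfy \eqref{eq:dom} with $\delta:=\sum_k\tr D_k<\infty$, and let $s\in\{0,1\}$. Let $z_k,w_k\in\HH$ and $\varepsilon_k\ge0$ be random variables such that, for every $k\in\NN$,
\begin{equation}\label{eq:pseudo}
z_{k+1}=w_k+sa_k\quad\text{and}\quad(\forall y\in\HH)\ \ \norm{w_k-G_ky}^2\le\norm{z_k-y}^2+\varepsilon_k .
\end{equation}
Suppose that $\Lambda:=\E(\norm{z_0}^2+\sum_k\varepsilon_k)<\infty$, and put $S_n:=\sum_{k<n}\innp{w_k+z_{k+1},a_k}$. Then
\[
\E\sup_{n\in\NN}S_n\le C\big(\delta+\sqrt{\delta\Lambda}\big).
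\]
\end{proposition}

\begin{proof}
We may assume $\delta>0$. Taking $y=0$ in \eqref{eq:pseudo} shows that all $z_k$ and $w_k$ are square integrable. Fix $n$, and write $a:=(a_k)_{k<n}$ and $v:=(w_k+z_{k+1})_{k<n}$, so that $S_n=\innp{v,a}$ in $\HH^n$.

\emph{Step 1: a monotone operator.} For $y\in\HH^n$, define
\[
\zeta_0:=0,\qquad\zeta_{k+1}:=G_k\zeta_k+y_k,\qquad u(y)_k:=G_k\zeta_k+\zeta_{k+1}=2G_k\zeta_k+y_k .
\]
The map $u:\HH^n\to\HH^n$ is Lipschitz, $u(0)=0$, and $u(y)_k-y_k$ depends only on $y_0,\dots,y_{k-1}$. It is monotone, because
\[
\innp{u(y)-u(y'),y-y'}=\sum_{k<n}\big(\norm{\zeta_{k+1}-\zeta'_{k+1}}^2-\norm{G_k\zeta_k-G_k\zeta'_k}^2\big)\ge\norm{\zeta_n-\zeta'_n}^2 .
\]
In the same way,
\[
\innp{v-u(y),sa-y}=\sum_{k<n}\big(\norm{z_{k+1}-\zeta_{k+1}}^2-\norm{w_k-G_k\zeta_k}^2\big),
\]
so \eqref{eq:pseudo} yields
\begin{equation}\label{eq:test}
(\forall y\in\HH^n)\quad\innp{v,y-sa}\le\norm{z_0}^2+\sum_{k<n}\varepsilon_k+\innp{u(y),y-sa}.
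\end{equation}

\emph{Step 2: centred errors and a fixed time.} Assume $\E a=0$ and let $\eta>0$. Choose a finite-dimensional subspace $F$, with projector $P$, and a finite $\sigma$-algebra $\mathcal G$ so that $a'_k:=\E[Pa_k\mid\mathcal G]$ satisfies $\norm{a-a'}_{L^2}\le\eta$. Choose positive definite operators $B_k$ on $F$ with $B_k^2\succeq PD_k|_F$ and $\sum_{k<n}\tr B_k^2\le2\delta$. Let $B$ be the block diagonal operator that they form.

By Jensen's inequality, $X:=B^{-1}a'$ satisfies the hypotheses of Proposition~\ref{pr:coup} in $F^n$. Let $g$ be the resulting Gaussian vector. For $t>s$, the map
\[
U:F^n\to F^n,\qquad U(\cdot):=BPu(tB\,\cdot),
\]
is Lipschitz and monotone. Its Jacobian is block triangular with diagonal blocks $tB_k^2$. Hence $\operatorname{div}U\le2t\delta$, whatever the operators $G_k$ are.

Use \eqref{eq:test} with $y=tBg$. We have $\E\innp{v,y}=t\,\E\innp{v,a'}$, and
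\[
\E\innp{u(y),y-sa'}=(t-s)\E\innp{U(g),g}+s\,\E\innp{U(g),g-X}\le2\kappa^2t^2\delta .
\]
Consequently,
\[
(t-s)\,\E S_n\le\Lambda+2\kappa^2t^2\delta+\eta\big(t\norm v_{L^2}+\norm{u(y)}_{L^2}\big).
\]
Since $\E\norm y^2\le2\kappa^2t^2\delta$, the last bracket is bounded independently of $\eta$. Let $\eta\to0$ and choose $t=s+1+\sqrt{\Lambda/\delta}$. We obtain $\E S_n\le C(\delta+\sqrt{\delta\Lambda})$.

\emph{Step 3: the general case.} Let $\tau$ be the first index at which $S_0,\dots,S_n$ is largest, and let $\epsilon$ be an independent symmetric random sign. The sequence $\tilde a_k:=\epsilon a_k1_{\{k<\tau\}}$ is centred. By Fact~\ref{fa:dud}, applied to $\chi_k=\innp{a_k,u_k}$, it satisfies \eqref{eq:dom} with $CD_k$ in place of $D_k$.

We construct variables satisfying \eqref{eq:pseudo} for $\tilde a$. On $\{\epsilon=1\}$, keep the original variables up to $z_\tau$, and continue with $\tilde w_k=G_k\tilde z_k$ and $\tilde\varepsilon_k=0$. On $\{\epsilon=-1\}$, use this last rule from the start, with $\tilde z_0=0$.

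The new sum $\tilde S_n$ equals $S_\tau$ on the first event. On the second it equals $0$ if $s=0$, and $\innp{u(\tilde a),\tilde a}\ge0$ if $s=1$. Step~2 therefore gives
\[
\tfrac12\E S_\tau\le\E\tilde S_n\le C\big(\delta+\sqrt{\delta\Lambda}\big).
\]
Let $n\to\infty$ and use monotone convergence.
\end{proof}

\begin{theorem}\label{th:suff}
Let $(T_k)_{k\in\NN}$ be a weakly (resp.\ strongly) convergent scheme. Let $Z$ be a closed set containing the limits of all its translated basic methods. Let $(x_k)_{k\in\NN}$ follow \eqref{eq:KM} from an arbitrary random point $x_0$.
\begin{enumerate}
\item If $(e_k)$ is dominated, then $(x_k)$ converges weakly (resp.\ strongly) a.s.\ to a point of $Z$. In particular, every dominated series converges strongly a.s.
\item If $(e_k)$ is admissible and $\sum_ke_k$ converges weakly (resp.\ strongly) a.s., then so does $(x_k)$. If moreover $\sum_k\lambda_k=\infty$, the limit lies in $Z$.
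\end{enumerate}
\end{theorem}

\begin{proof}
Take a decomposition \eqref{eq:adm}, with $b_k\equiv0$ in case (i). Put
\[
z_k:=x_k-b_k,\qquad w_k:=G_kx_k-b_k,\qquad\varepsilon_k:=\tfrac{\lambda_k}{1-\lambda_k}\norm{b_k}^2 .
\]
Then \eqref{eq:pseudo} holds with $s=1$, by Lemma~\ref{le:av}, or by nonexpansiveness when $\lambda_k=1$. We first show that $(z_k)$ converges a.s.\ to a point of $Z$.

The events $\{\norm{z_0}^2+\sum_k\varepsilon_k\le R\}$, $R\in\NN$, cover almost all of $\Omega$. Outside one of them, replace $x_0$ and all $b_k$ by $0$, keeping $(a_k)$. This does not change $(z_k)$ on that event. We may thus assume $\E(\norm{z_0}^2+\sum_k\varepsilon_k)<\infty$.

For $n\ge m$, let $\xi^m_n:=G_{n-1}\cdots G_mz_m$, and put $\rho_m:=\sup_{n\ge m}\norm{z_n-\xi^m_n}$. We claim that $\E\rho_m^2\to0$.

Let $(\bar\xi_k)$ be the exact orbit of $0$. Subtract $\bar\xi_k$ from $z_k$ and $\bar\xi_{k+1}$ from $w_k$, and replace $G_k$ by $G_k(\cdot+\bar\xi_k)-\bar\xi_{k+1}$. This preserves \eqref{eq:pseudo} and $\rho_m$, so for the claim we may assume $G_k0=0$. Then $\norm{z_n}^2\le\norm{z_0}^2+\sum_k\varepsilon_k+S_n$, and Proposition~\ref{pr:main} gives
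\[
M:=\E\Big(\sup_n\norm{z_n}^2+\sum_k\varepsilon_k\Big)<\infty .
\]
Taking $y=\xi^m_k$ in \eqref{eq:pseudo} and summing, we find
\[
\norm{z_n-\xi^m_n}^2\le\sum_{k=m}^{n-1}\varepsilon_k+\sum_{k=m}^{n-1}\innp{w_k+z_{k+1},a_k}+\sum_{k=m}^{n-1}\innp{2\xi^m_{k+1},-a_k}.
\]
Apply Proposition~\ref{pr:main} from time $m$ on, to $(z_k)$ with $s=1$, and to $(\xi^m_k)$ and $(-a_k)$ with $s=0$. With $\delta_m:=\sum_{k\ge m}\tr D_k$, this yields
\[
\E\rho_m^2\le\E\sum_{k\ge m}\varepsilon_k+C\big(\delta_m+\sqrt{\delta_mM}\big)\to0,
\]
as claimed.

Return to the original operators. Along a subsequence, $\rho_{m_j}\to0$ a.s. We finish pathwise with the classical argument for almost-orbits \cite{Lem,AP}. Let $\ell_j\in Z$ be the limit of $(\xi^{m_j}_n)_n$. Weak lower semicontinuity of the norm gives $\norm{\ell_i-\ell_j}\le\rho_{m_i}+\rho_{m_j}$, so $\ell_j\to\ell\in Z$. In
\[
z_n-\ell=(z_n-\xi^{m_j}_n)+(\xi^{m_j}_n-\ell_j)+(\ell_j-\ell),
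\]
the outer terms are uniformly small for large $j$. For fixed $j$, the middle term tends to $0$ weakly (resp.\ strongly). Hence $(z_n)$ converges to $\ell$ in the same sense.

This proves (i), where the last assertion is the case $T_k\equiv\Id$. In (ii), it follows that $b_n=b_0+\sum_{k<n}(e_k-a_k)$ converges, and hence so does $x_n=z_n+b_n$. If $\sum_k\lambda_k=\infty$, then \eqref{eq:adm} forces $\liminf_n\norm{b_n}=0$, so the limit of $(b_n)$ is $0$.
\end{proof}

\begin{remark}
By Example~\ref{ex:dom}(i), Theorem~\ref{th:suff} recovers the tolerance of summable deterministic errors. It also extends to perturbed methods $x_{k+1}=F_kx_k+e_k$ with $\sum_k\norm{F_kx_k-G_kx_k}<\infty$ a.s. To see this, apply the theorem from each time $i$ with the random initial point $x_i$. Then apply \cite[Theorem~3.2(ii)]{Ouy} pathwise to the nonexpansive operators $G_k+e_k$.
\end{remark}

Sub-Gaussian tails are not an artefact of the proof.

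\begin{proposition}\label{pr:sharp}
Let $\dim\HH=\infty$ and $\lambda_k\equiv1$. Suppose that $\phi(p)\ge\sqrt p$ and $\phi(p)/\sqrt p\to\infty$. There are centred errors and positive operators $D_k$ with $\sum_k\tr D_k<\infty$ such that $\sum_ke_k$ always converges strongly and
\[
\Big\lVert\sum_k\innp{e_k,u_k}\Big\rVert_{L^p}^2\le\phi(p)^2\sum_k\innp{D_ku_k,u_k}
\]
for all even $p\ge2$ and all finitely supported $(u_k)$, while \eqref{eq:KM} is always unbounded for some strongly convergent scheme.
\end{proposition}

\begin{proof}
Fix an integer $J\ge2$. For a large integer $r$, put $m:=4J^2r$ and $n:=Jm$. Divide $n$ consecutive indices into consecutive blocks $I_1,\dots,I_J$ of length $m$. Choose $l_k\in\mathbb F_2^r$ independently and uniformly, and put $\chi_k(\omega):=(-1)^{l_k\cdot\omega}$ for $\omega\in\mathbb F_2^r$. By Hoeffding's inequality,
\begin{equation}\label{eq:code}
\Big|\sum_{k\in I_j}\chi_k(\omega)\Big|\le m/J\quad\text{for all $j$ and all $\omega\ne0$},
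\end{equation}
except with probability at most $2J2^re^{-2r}$. Some nonempty family of at most $\theta n$ of the $l_k$ sums to zero with probability at most $2^{-r}\sum_{i\le\theta n}\binom ni$. For a small $\theta=\theta(J)>0$, both bounds tend to $0$ as $r\to\infty$. Fix a choice avoiding both events, and now let $\omega$ be uniform.

For even $p\le\theta n$, the signs $\chi_k$ are $p$-wise independent, so $\norm{\sum_kt_k\chi_k}_{L^p}\le\sqrt p\,\norm t$. For $p>\theta n$, this norm is at most $\sqrt n\,\norm t\le\sqrt{p/\theta}\,\norm t$. If $r$ is large, both bounds are at most $\phi(p)\norm t$.

Let $(f_k)$ be orthonormal. Put $e_k:=\sigma\chi_k(\omega)f_k$, where $\sigma^2n=J^{-1/2}$, and put $v_j(\omega):=\sum_{k\in I_j}e_k$. Then $\norm{v_j(\omega)}^2=\sigma^2m$. By \eqref{eq:code}, for $\omega\ne\omega'$,
\[
1-1/J\le\frac{\norm{v_j(\omega)-v_j(\omega')}^2}{2\sigma^2m}\le1+1/J .
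\]
Define $\rho_1:=1$ and $\rho_{j+1}:=(1-1/J)\rho_j+1$. The assignment
\[
0\mapsto0,\qquad\rho_jv_j(\omega)\mapsto(1-1/J)\rho_jv_{j+1}(\omega)
\]
is nonexpansive, so it extends to $\HH$ by Kirszbraun's theorem. Use this extension as $T_k$ at the first index of $I_{j+1}$. Put $T_k=0$ at the first index of $I_1$, and $T_k=\Id$ elsewhere. After $I_j$ the iterate is $\rho_jv_j(\omega)$. Since $\rho_J\ge J/2$, its final norm is at least $J^{1/4}/2$.

Concatenate these constructions for $J=16^i$, $i\ge1$, with new vectors $f_k$ each time. Every exact orbit is eventually $0$, whereas $(x_k)$ is unbounded. The errors are orthogonal and $\sum_k\norm{e_k}^2=\sum_i4^{-i}$, so their series converges. Finally, take $D_k:=2^i\sigma^2f_k\otimes f_k$ in the $i$-th group. Then $\sum_k\tr D_k=1$, and the moment bound follows from the triangle and Cauchy--Schwarz inequalities.
\end{proof}

\section{Errors Tolerated by Krasnosel'ski\u{\i}-Mann Iterations}\label{se:nec}

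Throughout this section the errors are strictly sub-Gaussian. Let $\KK$ be the closed span in $L^2(\Omega)$ of the variables $\innp{e_k,u}$. The inequality $\norm\chi_{\psi_2}\le K\norm\chi_{L^2}$ extends to $\KK$ by Fatou's lemma.

A \emph{$\KK$-vector} is a square integrable random vector $Y$ in a separable Hilbert space whose coordinates lie in $\KK$. We identify it with the Hilbert--Schmidt operator $\phi\mapsto\E[\phi Y]$ on $\KK$. This identification is isometric and onto, and it commutes with bounded linear maps of the target space.

\subsection{Consequences of tolerance}

\begin{lemma}\label{le:pz}
A family of $\KK$-vectors that is bounded in probability is bounded in $L^2$.
\end{lemma}

\begin{proof}
Minkowski's inequality, applied to the squared coordinates, gives $\E\norm Y^4\le CK^4(\E\norm Y^2)^2$. By the Paley--Zygmund inequality, $\norm Y^2\ge\frac12\E\norm Y^2$ with probability at least $1/(CK^4)$.
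\end{proof}

\begin{lemma}\label{le:hump}
Suppose that $\sum_k\lambda_k=\infty$ and that $(e_k)$ is weakly or strongly tolerated. Consider all iterates $x_n$, $n\in\NN$, obtained from $x_0=0$ and from all sequences of nonexpansive operators with $T_k0=0$. This family is bounded in probability. If $\dim\HH=\infty$, the same holds in $\HH\oplus\HH'$, with errors $(e_k,0)$, for every separable Hilbert space $\HH'$.
\end{lemma}

\begin{proof}
Otherwise there is $\eta>0$ such that, for every $R$, some operators $T'_k$ and some $n$ give $\PP(\norm{x'_n}\ge R)\ge2\eta$. We build a scheme in stages.

At stage $j$, suppose that $T_0,\dots,T_{m-1}$ have been chosen. Put $\rho:=\sum_{k<m}\norm{e_k}$, take $R$ with $\PP(2\rho+j\ge R)\le\eta$, and take the corresponding $T'_k$ and $n$. Necessarily $n>m$, since otherwise $\norm{x'_n}\le\rho$. Set $T_k:=T'_k$ for $m\le k<n$. Then $\norm{x_n-x'_n}\le\norm{x_m-x'_m}\le2\rho$, so $\PP(\norm{x_n}\ge j)\ge\eta$. End the stage with $T_k:=0$ on a stretch of indices over which $\prod(1-\lambda_k)\le1/2$.

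All translated basic methods of this scheme converge strongly to $0$. Yet $(x_n)$ is unbounded with probability at least $\eta$, a contradiction.

For the last assertion, let $\hat x_n$ be generated by operators $\hat T_k$ on $\HH\oplus\HH'$. Choose a finite-rank projector $P$ on $\HH$ with $\sum_{k<n}\E\norm{e_k-Pe_k}\le1$, and a unitary $V:\HH\oplus\HH'\to\HH$ with $V(y,0)=y$ on the range of $P$. The iterates generated by $T_k:=V\hat T_kV^{-1}$ then satisfy $\E\norm{V\hat x_n-x_n}\le2$.
\end{proof}

Let $(h_k)$ be the response to the errors when $T_k\equiv0$, that is,
\begin{equation}\label{eq:h}
h_0:=0,\qquad h_{k+1}:=(1-\lambda_k)h_k+e_k .
\end{equation}
A single nonlinear operator turns these fluctuations into a drift.

\begin{lemma}\label{le:drift}
Let $v$ be a unit vector orthogonal to all errors, let $T_kx:=\norm xv$ for every $k$, and let $x_0=0$. Then $x_k=h_k+s_kv$, where $(s_k)$ is nonnegative and nondecreasing, and
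\[
\sum_{k<n}\lambda_k\norm{h_k}^2\le s_n\Big(2s_n+\max_{k<n}\norm{h_k}\Big).
\]
\end{lemma}

\begin{proof}
We have $s_0=0$ and $s_{k+1}-s_k=\lambda_k(\norm{x_k}-s_k)\ge0$. Hence $\lambda_k\norm{h_k}^2=(s_{k+1}-s_k)(\norm{x_k}+s_k)$. Now sum over $k$.
\end{proof}

The next lemma is a form of Pietsch domination; compare \cite{Pis}.

\begin{lemma}\label{le:sdp}
Let $a_k$ be $\KK$-vectors in $\HH$, and let $c\ge0$. Suppose that $\norm{\sum_{k<n}V_ka_k}_{L^2}\le c$ for every $n$ and all linear contractions $V_k$ from $\HH$ into a common Euclidean space. Then $(a_k)$ is dominated.
\end{lemma}

\begin{proof}
Take increasing finite-dimensional subspaces $F_n$ with dense union. Let $\Sigma_n$ be the second moment matrix of the projections of $a_0,\dots,a_{n-1}$ onto $F_n$. Semidefinite programming duality, with both problems strictly feasible, gives
\[
\min\Big\{\sum_{k<n}\tr D_k:\operatorname{diag}(D_k)\succeq\Sigma_n\Big\}=\max\big\{\tr(M\Sigma_n):M\succeq0,\ M_{kk}=\Id_{F_n}\big\}.
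\]
A feasible $M$ has blocks $V_j^*V_k$, where the $V_k$ are isometries on $F_n$. Extending them by $0$ on $F_n^\perp$, we get $\tr(M\Sigma_n)=\norm{\sum_{k<n}V_ka_k}_{L^2}^2\le c^2$.

Extend the minimizers $D_k$ by $0$ as well. Along a diagonal subsequence in $n$, each converges in the weak operator topology. The limits satisfy $\sum_k\tr D_k\le c^2$ by Fatou's lemma, and $\norm{\sum_k\innp{a_k,u_k}}_{L^2}^2\le\sum_k\innp{D_ku_k,u_k}$ by density. Thus $(K^2D_k)$ dominates $(a_k)$.
\end{proof}

\subsection{The characterization}

\begin{proposition}\label{pr:dual}
Suppose that $Q^2:=\sum_k\lambda_k\E\norm{h_k}^2<\infty$. Suppose also that there is $W<\infty$ such that $\norm{\hat x_n}_{L^2}\le W$ for all iterates in $\HH\oplus\KK$ obtained from $\hat x_0=0$, errors $(e_k,0)$, and linear contractions $T_k$. Then $(e_k)$ is admissible.
\end{proposition}

\begin{proof}
In this proof, norms and inner products of $\KK$-vectors are those of $L^2$, or equivalently the Hilbert--Schmidt ones. Put $\theta_k:=\sqrt{(1-\lambda_k)/\lambda_k}$. For a finitely supported sequence $Y=(Y_k)_{k\in\NN}$ of $\KK$-vectors in $\HH$, define
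\[
\nu(Y):=\inf\big\{\sqrt{\tr R}:(\forall k)\ Y_k^*Y_k\preceq R\big\},\qquad\sigma(Y)^2:=\sum_{k\ge1}\theta_k^2\norm{Y_{k-1}-Y_k}^2 .
\]
Both are seminorms. For $\nu$, note that if $R$ and $R'$ majorize $Y$ and $Y'$, then $(1+t)R+(1+1/t)R'$ majorizes $Y+Y'$ for every $t>0$. We shall prove that
\begin{equation}\label{eq:dual}
\sum_k\innp{Y_k,e_k}\le c\big(\nu(Y)+\sigma(Y)\big),\qquad c:=Q+4W .
\end{equation}

\emph{Step 1: smoothing.} Suppose that $Y_k=0$ for $k\ge n$ and that $Y_k^*Y_k\preceq R$ for all $k$, with $\tr R<\infty$. Put $\bar Y_k:=0$ for $k\ge n$. For $k=n,\dots,1$, define
\[
\bar Y_{k-1}:=\lambda_kY_{k-1}+(1-\lambda_k)\bar Y_k,\qquad F_k:=Y_{k-1}-\bar Y_k .
\]
By convexity, $\bar Y_k^*\bar Y_k\preceq R$. Substituting $e_k=h_{k+1}-(1-\lambda_k)h_k$ and summing by parts, we get
\begin{equation}\label{eq:smooth}
\sum_k\innp{Y_k-\bar Y_k,e_k}=\sum_{k\ge1}(1-\lambda_k)\innp{Y_{k-1}-Y_k,h_k}\le Q\,\sigma(Y).
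\end{equation}
Moreover, $Y_{k-1}-\bar Y_{k-1}=(1-\lambda_k)F_k$ and $F_k=(Y_k-\bar Y_k)+(Y_{k-1}-Y_k)$. Hence
\[
\lambda_k(1-\lambda_k)\norm{F_k}^2+\norm{Y_{k-1}-\bar Y_{k-1}}^2=(1-\lambda_k)\norm{F_k}^2\le\norm{Y_k-\bar Y_k}^2+\theta_k^2\norm{Y_{k-1}-Y_k}^2 .
\]
Summation gives $\sum_{k=1}^n\lambda_k(1-\lambda_k)\norm{F_k}^2\le\sigma(Y)^2$.

\emph{Step 2: a linear scheme that follows $\bar Y$.} Put
\[
R_k:=10R+2\sum_{j=1}^k\lambda_j(1-\lambda_j)F_j^*F_j .
\]
Working backwards from $Z_n:=R_n^{1/2}$, we construct operators $P_k=(\bar Y_k,Z_k):\KK\to\HH\oplus\KK$ and linear contractions $T_k$ on $\HH\oplus\KK$ such that
\[
P_k^*P_k\succeq R_k\quad\text{and}\quad P_{k-1}=G_k^*P_k .
\]
Suppose that $P_k$ is constructed and $k\ge1$. Then $Z_k^*Z_k\succeq9R$. So there are $M,N:\KK\to\HH$, of operator norm at most $1/3$, with
\[
MZ_k=\tfrac12(Y_{k-1}+\bar Y_k),\qquad NZ_k=\tfrac12F_k .
\]
The map $\Gamma\mapsto M+\Gamma\Gamma^*N$ sends the operator norm unit ball into itself with Lipschitz constant $2/3$. Let $\Gamma$ be its fixed point, and put $Z':=Z_k-\Gamma^*F_k$. Then
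\[
\Gamma(Z_k+Z')=2(\Gamma-\Gamma\Gamma^*N)Z_k=Y_{k-1}+\bar Y_k .
\]
For $\phi\in\KK$, it follows that
\[
\norm{Z_k\phi}^2-\norm{Z'\phi}^2=\innp{\Gamma(Z_k+Z')\phi,F_k\phi}=\norm{Y_{k-1}\phi}^2-\norm{\bar Y_k\phi}^2 .
\]
Thus $P':=(Y_{k-1},Z')$ satisfies $\norm{P'\phi}=\norm{P_k\phi}$, and so $P'=T_k^*P_k$ for some linear contraction $T_k$. The operator $P_{k-1}:=(1-\lambda_k)P_k+\lambda_kP'$ has first component $\bar Y_{k-1}$, and
\[
\norm{P_{k-1}\phi}^2=\norm{P_k\phi}^2-\lambda_k(1-\lambda_k)\norm{(P_k-P')\phi}^2\ge\norm{P_k\phi}^2-2\lambda_k(1-\lambda_k)\norm{F_k\phi}^2 .
\]
This completes the induction.

Put $T_0:=0$. The iterates of this scheme satisfy $\innp{P_0,\hat x_1}=\innp{\bar Y_0,e_0}$ and, for $1\le k\le n$,
\[
\innp{P_k,\hat x_{k+1}}=\innp{P_{k-1},\hat x_k}+\innp{\bar Y_k,e_k}.
\]
Therefore
\[
\sum_k\innp{\bar Y_k,e_k}=\innp{P_n,\hat x_{n+1}}\le W\big(10\tr R+2\sigma(Y)^2\big)^{1/2}.
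\]
Together with \eqref{eq:smooth}, this proves \eqref{eq:dual}.

\emph{Step 3: the decomposition.} By the Hahn--Banach theorem, the functional in \eqref{eq:dual} is a sum $\ell_1+\ell_2$ of linear functionals with $\ell_1\le c\nu$ and $\ell_2\le c\sigma$. The Riesz theorem provides $\KK$-vectors $d_k$ with $\sum_{k\ge1}\norm{d_k}^2\le c^2$ and
\[
\ell_2(Y)=\sum_{k\ge1}\innp{Y_{k-1}-Y_k,\theta_kd_k}.
\]
Put $b_0:=0$, $b_k:=\theta_kd_k$ for $k\ge1$, and $a_k:=e_k-b_{k+1}+b_k$. The series in \eqref{eq:adm} has finite expectation, and $\ell_1(Y)=\sum_k\innp{Y_k,a_k}$.

Let $V_k$ be contractions as in Lemma~\ref{le:sdp}. Put $X:=\sum_{k<n}V_ka_k$ and $Y_k:=V_k^*X$ for $k<n$. Since $Y_k^*Y_k\preceq X^*X$, we have $\norm X^2=\ell_1(Y)\le c\norm X$. Lemma~\ref{le:sdp} now shows that $(a_k)$ is dominated.
\end{proof}

\begin{theorem}\label{th:iff}
Let $\dim\HH=\infty$, let $(\lambda_k)_{k\in\NN}$ be any sequence in $]0,1]$, and let $(e_k)_{k\in\NN}$ be strictly sub-Gaussian. The following are equivalent.
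\begin{enumerate}
\item The errors are weakly (resp.\ strongly) tolerated.
\item The errors are admissible, and $\sum_ke_k$ converges weakly (resp.\ strongly) a.s.
\end{enumerate}
In particular, when $\lambda_k\equiv1$, the errors are tolerated in either sense if and only if they are dominated.
\end{theorem}

\begin{proof}
(ii)$\Rightarrow$(i): This is Theorem~\ref{th:suff}(ii).

(i)$\Rightarrow$(ii): The scheme $T_k\equiv\Id$ shows that the series converges. In particular, its partial sums $E_n:=\sum_{k<n}e_k$ are a.s.\ bounded.

\emph{Case 1: $\sum_k\lambda_k<\infty$.} Choose $m$ with $\lambda_k\le1/2$ for $k\ge m$. Put $b_k:=E_k-E_m$ for $k\ge m$, and $b_k:=0$ for $k<m$. The series in \eqref{eq:adm} converges a.s. Only finitely many $a_k$ are nonzero, so $(a_k)$ is dominated by Lemma~\ref{le:sdp}.

\emph{Case 2: $\sum_k\lambda_k=\infty$.} We check the hypotheses of Proposition~\ref{pr:dual}. Iterates of linear schemes are $\KK$-vectors, so Lemmas~\ref{le:hump} and~\ref{le:pz} provide $W$.

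Next, $E_{k+1}-h_{k+1}=(1-\lambda_k)(E_k-h_k)+\lambda_kE_k$. Hence $\sup_k\norm{h_k}\le2\sup_k\norm{E_k}<\infty$ a.s. Apply Lemma~\ref{le:drift} in $\HH\oplus\RR$ with $v=(0,1)$. The nondecreasing sequence $(s_n)$ is bounded in probability by Lemma~\ref{le:hump}, so it is a.s.\ bounded. Thus $\sum_k\lambda_k\norm{h_k}^2<\infty$ a.s. Lemma~\ref{le:pz}, applied to the vectors $(\sqrt{\lambda_k}\,h_k)_{k<n}$, gives $Q<\infty$.

The last assertion follows because $\lambda_k\equiv1$ forces $b_k\equiv0$, and dominated series converge strongly a.s.
\end{proof}

In finite dimension, a deterministic series converges absolutely if and only if it converges unconditionally. The second form of the classical hypothesis is the one that survives for random errors.

\begin{corollary}\label{co:fd}
Let $\HH=\RR^d$ and $\lambda_k\equiv1$. Strictly sub-Gaussian errors are tolerated if and only if $\sum_ke_k$ converges unconditionally in $L^2$.
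\end{corollary}

\begin{proof}
Either property implies that the finite sums $\sum_{k<n}\pm e_k$ are bounded in $L^2$. For tolerance, use Lemmas~\ref{le:hump} and~\ref{le:pz} with $T_k=\pm\Id$. By Grothendieck's inequality \cite{Pis}, for each coordinate $i$, the sums $\sum_{j,k<n}\E[e_j^ie_k^i]\innp{v_j,v_k}$ are then bounded uniformly over $n$ and over vectors $v_k$ in a Hilbert unit ball. The triangle inequality over the $d$ coordinates verifies the hypothesis of Lemma~\ref{le:sdp}. So $(e_k)$ is dominated.

Conversely, domination implies tolerance by Theorem~\ref{th:suff}. It also implies unconditional convergence, since $\E\norm{\sum_{k\in I}\pm e_k}^2\le\sum_{k\in I}\tr D_k$ for every finite $I$.
\end{proof}

\section{Classic Iterations and Generalized Proximal Point Algorithms}\label{se:app}

The first result carries the weak convergence statements of \cite[Sections~4.2 and~5.3]{Ouy} listed below beyond summable errors. It applies to every sequence in Example~\ref{ex:dom}.

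\begin{corollary}\label{co:app}
Let $(e_k)$ be admissible for $(\lambda_k)$, and let $\sum_ke_k$ converge weakly a.s. Both conditions hold if $(e_k)$ is dominated.
\begin{enumerate}
\item Let $T$ be nonexpansive with $\Fix T\ne\varnothing$, and let $\sum_k\lambda_k(1-\lambda_k)=\infty$. Then $x_{k+1}=x_k+\lambda_k(Tx_k-x_k)+e_k$ converges weakly a.s.\ to a point of $\Fix T$.
\item Let $A$ be maximally monotone with $\zer A\ne\varnothing$, let $c_k>0$, and put $\mu_k:=2\lambda_k$. Assume one of the following.
\begin{itemize}
\item[{\rm(A1)}] $\mu_k\equiv1$ and $\sum_kc_k^2=\infty$.
\item[{\rm(A2)}] $\sum_k\mu_k(2-\mu_k)=\infty$, and $(c_k)$ is bounded and nondecreasing.
\end{itemize}
Then $x_{k+1}=(1-\mu_k)x_k+\mu_k(\Id+c_kA)^{-1}x_k+e_k$ converges weakly a.s.\ to a point of $\zer A$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $T_k=T$ in (i), and $T_k=2(\Id+c_kA)^{-1}-\Id$ in (ii). By \cite[Theorem~5.15]{BC} and \cite[Proposition~5.5]{Ouy}, the translated basic methods converge weakly to points of the closed sets $\Fix T$ and $\zer A$, respectively. In both cases $\sum_k\lambda_k=\infty$. Apply Theorem~\ref{th:suff}.
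\end{proof}

The counterexamples behind Theorem~\ref{th:iff} use varying operators. For fractional Gaussian noise, the criterion is already sharp for a single operator. Let $\beta\in\,]0,1[$, and let $(\zeta_k)$ be centred and jointly Gaussian with covariance \eqref{eq:cov}, where
\[
r(j):=\tfrac12\big(|j+1|^{2\beta}-2|j|^{2\beta}+|j-1|^{2\beta}\big).
\]
For an interval $I$ of integers, $\sum_{j,k\in I}r(j-k)=|I|^{2\beta}$.

\begin{theorem}\label{th:fgn}
Let $0<q\le1$ and $\lambda_k:=(k+2)^{-q}$. Consider
\[
(\forall k\in\NN)\quad x_{k+1}=x_k+\lambda_k(Tx_k+\zeta_k-x_k).
\]
\begin{enumerate}
\item If $q>\max\{\beta,1/(3-2\beta)\}$, then $(x_k)$ converges weakly a.s.\ to a point of $\Fix T$, for every $x_0$ and every nonexpansive $T$ with $\Fix T\ne\varnothing$.
\item If this inequality fails, $\Sigma\ne0$, and $\ker\Sigma\ne\{0\}$, then for some such $T$ and $x_0=0$ the iterates are unbounded with positive probability.
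\end{enumerate}
\end{theorem}

\begin{proof}
Here $e_k=\lambda_k\zeta_k$. Implicit constants may depend on $q$, $\beta$ and $\Sigma$.

\emph{Case 1: $\beta\ge1/2$.} The maximum equals $\beta$, and $r\ge0$. Let $\Theta$ be the sum of all entries of the matrix $(\lambda_j\lambda_kr(j-k))$. The diagonal block indexed by $[2^i,2^{i+1}[$ has sum comparable to $4^{i(\beta-q)}$. Nonnegativity of the entries and the triangle inequality in $L^2$ show that $\Theta<\infty$ exactly when $q>\beta$.

A symmetric matrix with nonnegative entries is majorized by the diagonal matrix of its row sums. So if $\Theta<\infty$, the errors are dominated, and Corollary~\ref{co:app} gives (i). If $\Theta=\infty$, the partial sums of $\sum_ke_k$ are unbounded in $L^2$, and Lemma~\ref{le:pz} gives (ii) with $T=\Id$.

\emph{Case 2: $\beta<1/2$.} The condition on $q$ now says that $\sum_k\lambda_k^{3-2\beta}<\infty$. We have $r(j)\le0$ for $j\ne0$, and $\sum_{j\in\mathbb Z}r(j)=0$.

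(i): Split $\NN$ into consecutive intervals $I$ with $1\le\sum_{k\in I}\lambda_k\le2$. On each of them the $\lambda_k$ are comparable, and $|I|\asymp1/\lambda_k$. For $k\in I$, put $b_k:=\sum_{j\in I,\,j<k}e_j$. Then $a_k:=e_k-b_{k+1}+b_k$ equals $\sum_{j\in I}e_j$ at the last index of $I$ and vanishes elsewhere. By Abel summation,
\[
\E\norm{a_k}^2+\E\norm{b_k}^2\lesssim\lambda_k^2|I|^{2\beta}\lesssim\lambda_k^{2-2\beta}.
\]
Hence both $\sum_k\E\norm{a_k}^2$ and $\sum_k\frac{\lambda_k}{1-\lambda_k}\E\norm{b_k}^2$ are bounded by a multiple of $\sum_k\lambda_k^{3-2\beta}$.

The covariance of $(a_k)$ is $M\otimes\Sigma$, where $M$ is positive semidefinite with nonpositive entries off the diagonal. Such a matrix satisfies
\[
\innp{Mt,t}\le2\sum_kM_{kk}t_k^2-\innp{M|t|,|t|}\le2\sum_kM_{kk}t_k^2 .
\]
Thus $(a_k)$ is dominated, and the errors are admissible. Also, $\sum_k\E\norm{b_k}^p<\infty$ for large $p$, by equivalence of Gaussian moments. So $b_k\to0$ a.s., and $\sum_ke_k$ converges a.s. Corollary~\ref{co:app} applies.

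(ii): Take a unit vector $v\in\ker\Sigma$ and $Tx:=\norm xv$. If $(x_k)$ were a.s.\ bounded, Lemmas~\ref{le:drift} and~\ref{le:pz} would give $\sum_k\lambda_k\E\norm{h_k}^2<\infty$. We show that this series diverges.

By \eqref{eq:h}, $h_k=\sum_j\pi_j\zeta_j$, where $\pi_j:=\lambda_j\prod_{j<i<k}(1-\lambda_i)$ for $0\le j<k$, and $\pi_j:=0$ for other $j\in\mathbb Z$. Put $N:=\lfloor1/(4\lambda_k)\rfloor$. For large $k$ and $k-N\le j<k$, we have $\lambda_k\le\lambda_j\le2\lambda_k$, and hence $\pi_j\ge\lambda_k/2$. Since $\sum_{j\ge d}|r(j)|=\frac12(d^{2\beta}-(d-1)^{2\beta})$ for $d\ge1$,
\[
\frac{\E\norm{h_k}^2}{\tr\Sigma}=\frac12\sum_{i\ne j}|r(i-j)|(\pi_i-\pi_j)^2\ge\sum_{j=k-N}^{k-1}\pi_j^2\sum_{i\ge k}|r(i-j)|\ge\frac{\lambda_k^2N^{2\beta}}8\gtrsim\lambda_k^{2-2\beta}.
\]
As $\sum_k\lambda_k^{3-2\beta}=\infty$, the series diverges.
\end{proof}

\begin{remark}
For white noise, $\beta=1/2$, Theorem~\ref{th:fgn} returns the Robbins--Monro condition $q>1/2$. Positive correlations require smaller steps. Negative correlations allow larger ones, but the drift in Lemma~\ref{le:drift} keeps the threshold above $1/3$.
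\end{remark}

\section{Conclusion and Future Work}\label{se:end}

The transfer principle of Br\'ezis, Lions and Lemaire holds for admissible errors with a convergent series, with no restriction on their dependence. For strictly sub-Gaussian errors in infinite dimension, these are exactly the errors for which it holds.

Two questions remain. First, we have no characterization for errors with heavier tails. Proposition~\ref{pr:sharp} shows that weakening the moment growth in \eqref{eq:dom} will not provide one, and our results do not subsume those for finite-variance martingale noise. Second, Theorem~\ref{th:iff} concerns all non-stationary schemes. A fixed operator, or the resolvents of a fixed monotone operator, may tolerate more errors; we have settled the fixed operator case only for the noise of Theorem~\ref{th:fgn}.

\end{document}
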